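\documentclass{elsart}

\begin{document}

\begin{frontmatter}

\title{Trading Rounds for Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A client must send an $n$-bit message, drawn from a distribution with entropy at most \(h \leq n / 2\), to a server that can query the probabilities of prefixes. Suppose they may use \(r \geq 4\) rounds and \(q \geq n^3\) queries in expectation, with \(\theta = (r \log q) / h \leq 1\). We show that the best protocol saves \(\Theta (n \theta \log (2 / \theta))\) of the client's bits on the worst distribution. Thus, with polynomially many queries, saving any constant fraction takes \(\Omega (h / \log n)\) rounds, however many bits the server sends. For servers that know the whole distribution and send at most \(2^{n^{1 - \epsilon}}\) bits, we also tighten the round lower bounds of Adler, Demaine, Harvey and P\u{a}tra\c{s}cu to match the known protocols, for one client or polynomially many.
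\end{abstract}

\begin{keyword}
Data compression; asymmetric communication
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{introduction}

The party with a good model of some data is not always the party that has to send it. In Adler and Maggs' asymmetric communication problem~\cite{AM01}, a client holds an $n$-bit message drawn from a distribution $P$ that only a server can access, and the server tries to help the client send about \(H (P)\) bits instead of $n$. Gagie~\cite{Gag06} studied the most direct kind of help, which is to send the client a compressed copy of $P$. This takes one round, but the server reads all $2^n$ probabilities and sends exponentially many bits. A server whose distribution is given by a language model, say, can do neither; Samoilenko~\cite{Sam26} recently experimented with such a server. How much interaction does it need?

Adler and Maggs measured the server's work by the number of prefixes whose probabilities it looks up. They gave three protocols in which the client is expected to send \(O (H (P) + 1)\) bits. In expectation, the first uses \(O (n)\) queries and \(O (H (P) + 1)\) rounds, the second uses exponentially many queries and \(O (1)\) rounds, and the third lies between them. Later protocols~\cite{WAF01,GGS01,BKLM03} divide the number of rounds in the first by a parameter, at a cost exponential in that parameter. The lower bounds we know of~\cite{AM01,ADHP06,Gag05} do not count queries, so they leave open whether polynomially many queries and \(O (1)\) expected rounds are enough. We show they are not, and determine the tradeoff.

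For a binary string $y$, let \(y [t]\) be its prefix of length $t$. Let \(P (u)\) be the total probability of the messages beginning with $u$; a \emph{query} $u$ returns \(P (u)\). In a \emph{round}, the server sends the client a message and the client sends a self-delimiting reply. The server may make queries at any time. Both parties have unlimited computing power and may use shared or private random bits. An \emph{\((h, r, q)\)-protocol} is one with which, for every $P$ with \(H (P) \leq h\), the server always outputs the client's message $x$, the expected number of rounds is at most $r$, and the expected number of queries is at most $q$. It \emph{saves} $S$ bits if, for every such $P$, the client is expected to send at most \(n - S\) bits. Logarithms are binary unless written $\ln$, and throughout we assume \(1 \leq h \leq n\) and write
\[\theta = \frac{r \log q}{h}\ .\]

In Section~\ref{protocol_section} we give protocols and in Section~\ref{black_box_section} we prove a matching lower bound. Together they show that, for \(h \leq n / 2\), \(r \geq 4\), \(q \geq n^3\) and \(\theta \leq 1\), the best \((h, r, q)\)-protocol saves
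\[\Theta \left( n \theta \log \frac{2}{\theta} \right)\]
bits. When \(r \rightarrow \infty\), $q$ is superpolynomial and \(h = o (n)\), we find the leading constant for small $\theta$ and a sharp threshold at \(\theta = 1\): above it the client can send \((1 + o (1)) h\) bits, and below it the client must send \(\Omega (n)\). The lower bound places no limit on what the server sends. It implies that, to save even one percent of the message, a server making polynomially many queries needs \(\Omega (h / \log n)\) rounds, and a server using \(O (1)\) rounds needs \(2^{\Omega (h)}\) queries.

Finally, in Section~\ref{known_section}, we let the server read all of $P$ but send only \(2^{n^{1 - \epsilon}}\) bits, for a constant \(\epsilon > 0\). Suppose $k$ clients are to send \(O (H (P) + k)\) bits in total. Adler, Demaine, Harvey and P\u{a}tra\c{s}cu~\cite{ADHP06} proved lower bounds of \(\Omega (\log n / \log \log n)\) rounds in the worst case for one client, and \(\Omega (\log k / \log \log k)\) expected rounds for $k$ clients. We raise these to \(\Omega (\log n)\) and, for \(k \leq n^{O (1)}\), to \(\Omega (\log k)\). Both bounds are optimal.

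\section{Protocols for Black-Box Probability Distributions}
\label{protocol_section}

A server that cannot compress all of $P$ can still compress the part it needs next. For this we use the following result, which Gagie~\cite[proof of Theorem~2]{Gag06} obtained from a construction by Mehlhorn~\cite{Meh77}.

\begin{thm}[Gagie, 2006]
\label{code_theorem}
Given positive probabilities \(p_1, \ldots, p_m\) that sum to 1, there is a prefix-free code that can be stored in \(2 m - 2\) bits and whose $i$th codeword has length less than \(\log (1 / p_i) + 2\).
\end{thm}

Applying it to the leaves of a tree like Tunstall's~\cite{Tun67} gives our first protocol. Watkinson, Adler and Fich~\cite{WAF01} obtained essentially the same tradeoff; we give a proof in order to count the queries.

\begin{thm}
\label{tree_theorem}
Given an integer \(\lambda \geq 1\), there is a protocol with which the server makes at most \(n^2 2^\lambda\) queries and sends \(O (n^2 2^\lambda)\) bits. In expectation, it takes at most \(H (P) / \lambda + 1\) rounds and the client sends at most \((1 + 2 / \lambda) H (P) + 2\) bits.
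\end{thm}

\begin{pf}
Suppose the server knows a proper prefix $u$ of $x$, initially empty. Consider the strict binary tree whose internal nodes are the strings $v$ that begin with $u$ and have \(|v| < n\) and \(P (v) \geq P (u) / 2^\lambda\). There are at most \(n 2^\lambda\) of them, and one query for each determines the probabilities of all the leaves. The server sends the tree, indicates which leaves have positive probability, and sends the code from Theorem~\ref{code_theorem} for their probabilities conditioned on $u$. The client identifies the leaf $v$ that is a prefix of $x$, using fewer than \(\log (P (u) / P (v)) + 2\) bits, and $v$ replaces $u$.

There are at most $n$ rounds. The terms \(\log (P (u) / P (v))\) sum to \(\log (1 / P (x))\), and all but the last exceed $\lambda$. Taking expectations gives the bounds.
\qed
\end{pf}

When $\theta$ is small we cannot afford this many rounds. Running the protocol only with probability \(\Theta (\theta)\) saves \(\Theta (n \theta)\) bits, but we can gain a logarithmic factor with another approach. The client hashes some blocks of $x$, in the manner of Slepian and Wolf~\cite{SW73}, to strings so slightly shorter that the server can try every preimage. A round is needed only where a whole block is nearly incompressible. We choose the block length at random from many scales, so that no distribution can make this happen often.

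\begin{thm}
\label{hash_theorem}
Fix an integer \(\kappa \geq 2\) and \(\alpha > 0\), and let \(\rho = (1 + \alpha) \frac{\kappa + 1}{\kappa - 1}\). Given \(h \leq n / 2\), \(r \geq 4\) and \(q \geq n^3\) with $\theta$ sufficiently small, there is an \((h, r, q)\)-protocol with which the server sends \(O (n)\) bits and that saves at least
\[\frac{\alpha}{\rho} \left( 1 - \frac{\rho h}{n} - o (1) \right) \frac{(r - 3) \lambda n}{h} \log \frac{1}{\theta}\]
bits. Here, \(\lambda = \lfloor \log (q / n^2) \rfloor\) and the \(o (1)\) term tends to 0 with $\theta$, uniformly in $n$, $h$, $r$ and $q$.
\end{thm}

\begin{pf}
Let \(\mu = \lceil \log q \rceil\), \(g = \kappa \mu\), \(J = \lfloor \log (1 / \theta) - 2 \log \log (1 / \theta) \rfloor\) and
\[D = \kappa 2^J\ , \qquad K = \lfloor \alpha J \rfloor\ , \qquad Z = \left\lceil \frac{\rho h}{g (r - 3)} \right\rceil\ .\]
Notice
\[g K D \leq \frac{\alpha \kappa^2 \mu}{\theta \log (1 / \theta)} = o (h / r)\ .\]
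Hence, for small $\theta$, we have \(K D \leq Z\) and \(g Z = (1 + o (1)) \rho h / (r - 3)\).

Divide the message into \(m = \lfloor n / g \rfloor\) \emph{cells} of $g$ bits and a remainder. A cell containing $w$ and preceded by the prefix $u$ is \emph{light} if \(P (u) > 0\) and \(P (u w) \geq 2^{\mu - g} P (u)\), and \emph{heavy} otherwise. For each $u$, at most \(2^{g - \mu}\) choices of $w$ are light. Each heavy cell of $x$ contributes more than \(g - \mu\) to \(\log (1 / P (x))\), so the expected number of them is at most \(h / (g - \mu)\).

The server chooses \(d \in \{\kappa, \ldots, D\}\) with probability proportional to \(1 / d\), a uniformly random residue $z$ modulo $Z$, and a uniformly random non-zero \(a \in \mathrm{GF} (2^{d g})\), and sends them. A \emph{window} is a sequence of \(K d\) consecutive cells whose first cell's index is congruent to $z$. The windows are disjoint, and we divide each into $K$ \emph{blocks} of $d$ cells. The client sends $x$ with the contents $y$ of each block replaced by the first \(d g - \lambda\) bits of the product \(a y\); this is a universal hash function~\cite{CW79}.

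The server decodes from left to right. At each block, it appends each of the $2^\lambda$ preimages to the prefix it has decoded, queries the prefixes ending at the block's cell boundaries, and accepts the first preimage with a light cell. If there is none, then it uses a round to obtain the \(K \lambda\) bits omitted from the current window, which determine that window. At the end it sends its version of $x$. The client replies with 1 if this is correct, and with 0 followed by $x$ otherwise. Thus, the output is always correct. The server makes at most \(2 m 2^\lambda \leq q\) queries and, since there are \(O (n / \log n)\) windows, sends \(O (n)\) bits.

Say there is a \emph{false alarm} if some block has an incorrect preimage that contains a light cell when appended to the correct prefix. For each block, at most \(d 2^{d g - \mu}\) strings contain a light cell, and each incorrect one is a preimage with probability \((2^\lambda - 1) / (2^{d g} - 1) \leq 2^{\lambda - d g}\). Therefore, a false alarm has probability at most \(m 2^{\lambda - \mu} \leq 1 / n\).

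Let $W$ be the number of windows and let $F$ be the number in which some block of $x$ has only heavy cells. Without a false alarm, there are \(F + 2\) rounds and the client sends \(n + 1 - K \lambda (W - F)\) bits. In any case, there are at most \(n + 2\) rounds and the client sends at most \(2 n + 1\) bits. Thus, we expect at most \(\mathrm{E} [F] + 3\) rounds and save at least \(K \lambda\, \mathrm{E} [W - F] - 3\) bits. Since each possible first cell is used with probability \(1 / Z\),
\[\mathrm{E} [W] \geq \frac{m - K D + 1}{Z} \geq \frac{n - g K D}{g Z} = \frac{n - o (n)}{g Z}\ .\]

To bound \(\mathrm{E} [F]\), consider a maximal run of $L$ heavy cells in $x$. If \(d > L\), then no block lies inside it, so we may assume \(L \geq \kappa\). If \(d \leq L\), then the number of ways to place a window with a block inside the run is at most
\[\min \{K (L + 1 - d),\ L + K d\} \leq L + K \min \{L + 1 - d,\ d\}\ .\]
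Since \(\sum_{d = \kappa}^D 1 / d \geq J \ln 2\), the average of this number over the choice of $d$ is at most
\begin{eqnarray*}
L + \frac{K}{J \ln 2} \int_0^{L + 1} \min \left\{ \frac{L + 1}{y} - 1,\ 1 \right\} \mathrm{d} y
& = & L + \frac{K (L + 1)}{J} \\
& \leq & (1 + \alpha) \left( 1 + \frac{1}{\kappa} \right) L\ .
\end{eqnarray*}
Summing over the runs and averaging over $z$ and $x$,
\[\mathrm{E} [F] \leq \frac{(1 + \alpha) (1 + 1 / \kappa) h}{(g - \mu) Z} = \frac{\rho h}{g Z} \leq r - 3\ .\]
Therefore, we expect at most $r$ rounds and save at least \(K \lambda (n - o (n) - \rho h) / (g Z) - 3\) bits. Substituting for $K$ and \(g Z\) completes the proof.
\qed
\end{pf}

\section{A Lower Bound for Black-Box Probability Distributions}
\label{black_box_section}

In this section, we show these protocols are optimal. We use distributions under which each bit is determined by the preceding ones, except during occasional bursts of randomness. Neither party can tell where the next burst is until the server has decoded up to it. To avoid spending a round on every burst, the client must therefore prepare the server to cross bursts in many places where none occurs. By simulating the server as if they did occur, we can recover most of $x$ from the client's replies and a little advice.

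Bursts are a classical obstacle to sequential decoding~\cite{JB67}, and describing a string by the index of the query that finds it is an idea familiar from Gennaro and Trevisan's work~\cite{GT00}. Our argument applies even to protocols that sometimes give the wrong output.

\begin{thm}
\label{burst_theorem}
Let \(r \geq 1\), \(q \geq 2\), \(0 < \epsilon < 1\) and \(\nu = \lceil \log q \rceil + 1\). Let $\ell$ and $J$ be positive integers such that \(L = 2^{J - 1} \ell \leq \epsilon h / 2\) and either \(\ell \geq 2 \nu\), or \(J = 1\) and \(\ell \geq \nu\). Then an \((h, r, q)\)-protocol, even one allowed to err with probability $\delta$, saves at most
\[1 + \nu \left\lceil \frac{n}{L} \right\rceil + (\ell + 1 - \nu) (r + 2) \left( \frac{J n}{(1 - \epsilon) h} + J - 1 \right) + \left( \delta + e^{- \epsilon^2 h / (8 L)} \right) n\]
bits.
\end{thm}

\begin{pf}
\emph{The distributions.} For \(0 \leq j < J\), divide the positions \(1, \ldots, n\) into consecutive intervals of length \(2^j \ell\), the last possibly shorter. Regarding intervals on different levels as distinct, we obtain a forest of \(\lceil n / L \rceil\) binary trees. We write \((a, b]\) for the interval \(\{a + 1, \ldots, b\}\).

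A random \emph{table} $A$ has the following independent entries: a uniform bit \(A (u)\) for each string $u$ with \(|u| < n\), and a bit \(A (I, u)\) for each interval \(I = (a, b]\) and \(u \in \{0, 1\}^a\), which is 1 with probability
\[p = \frac{(1 - \epsilon) h}{J n}\ .\]
For an $n$-bit string $y$, call $I$ \emph{marked} if \(A (I, y [a]) = 1\). Working from left to right, call a tree \emph{open} if at most \(h - L\) of the positions before it are free, and call a position \emph{free} if it lies in a marked interval of an open tree.

Whether $t$ is free depends only on the entries \(A (I, u)\) and on \(y [t - 1]\). We can therefore define a distribution $P_A$ by giving a \emph{rule} at each prefix \(y [t - 1]\): the next bit is uniform if $t$ is free, and is \(A (y [t - 1])\) otherwise. No string has more than $h$ free positions, so \(H (P_A) \leq h\). The answer to a query is determined by the rules at its proper prefixes.

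Choose a random table $A$, a uniformly random string $x$ and the protocol's random bits $\omega$, all independently. From now on, ``marked'', ``open'' and ``free'' refer to $x$. Let $A^x$ be the result of resetting \(A (x [t - 1])\) to the $t$th bit of $x$ for every position $t$ that is not free. Suppose $x$ is in the support of $P_B$ and has $f$ free positions under the table $B$. Then exactly \(2^{n - f}\) tables $A$ have \(A^x = B\), each as likely as $B$, so the pair \((B, x)\) arises with probability
\[\Pr [A = B] \cdot 2^{n - f} \cdot 2^{- n} = \Pr [A = B] \cdot P_B (x)\ .\]
That is, given $A^x$, the string $x$ is distributed according to $P_{A^x}$. The \emph{true run} is the execution of the protocol with $P_{A^x}$, $x$ and $\omega$. It suffices to bound from below the expected number of bits the client sends in this run.

\emph{Hard intervals.} Let \(\mu = \nu - 1\). In any run, there is a \emph{break} after each reply and after every $2^\mu$th query. We expect at most \(r + 1\) breaks in the true run. Treating the server's output as one last query, we say the server \emph{reaches} $t$ when it first poses a query beginning with \(x [t]\).

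For \(I = (a, b]\), let $A_I$ be $A$ with \(A (I, x [a])\) set to 1. The \emph{$I$-run} is the execution with \(P_{(A_I)^x}\), $x$ and $\omega$. We use three facts about it.
\begin{enumerate}
\item[(i)] The $I$-run and the true run are identical up to and including the moment the server reaches $a$. This is because their rules differ only at prefixes beginning with \(x [a]\).
\item[(ii)] Let $A_I'$ be the result of making in $A_I$ only the resets for positions \(t \leq a\); it can be computed from $A$ and \(x [a]\). If $I$'s tree is open, then $P_{A_I'}$ gives the correct answer to every query the $I$-run makes before reaching $b$. This is because the positions in $I$ are free under $A_I$, so the omitted resets are all at prefixes beginning with \(x [b]\).
\item[(iii)] If $I$ or one of its ancestors is marked, then the $I$-run is the true run. This is because setting \(A (I, x [a])\) to 1 then changes no string's free positions.
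\end{enumerate}

Call $I$ \emph{hard} if its tree is open and, in the $I$-run, the server reaches $a$ but does not reach $b$ before the next break or the end of the run. Notice that whether $I$ is hard does not depend on \(A (I, x [a])\).

Let $N$ be the number of breaks in the true run, plus 1 if that run errs, so \(\mathrm{E} [N] \leq r + 2\). Consider any disjoint hard intervals to which (iii) applies. For each of them, either the true run has a break between reaching its two ends, or its right end is never reached. These breaks are distinct. The second case occurs for at most one of the intervals, and only if the run errs. Hence, there are at most $N$ such intervals.

It follows that at most \((J - 1) N\) hard intervals have a marked proper ancestor, since at most $N$ do on each level below the roots. Now consider the hard intervals with no marked proper ancestor. Conditioned on being one of these, an interval is still marked with probability $p$. The marked ones are disjoint, so there are at most $N$ of them. Therefore, the expected number of hard intervals of both kinds is at most
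\begin{equation}
\label{hard_bound}
(r + 2) \left( \frac{1}{p} + J - 1 \right)\ .
\end{equation}

\emph{The encoding.} We now encode $x$ for a decoder that knows $A$ and $\omega$. If the true run errs or some tree is not open, then we write 0 followed by $x$. Otherwise, we write 1, then descriptions of the roots from left to right, and then the client's replies in the true run.

The description of a hard interval is 1 followed by its children's descriptions or, if it is a leaf, by the bits of $x$ in it. Suppose \(I = (a, b]\) is not hard. The true run outputs $x$ so, by (i), the $I$-run reaches $a$; it therefore reaches $b$ with no break in between, \(i < 2^\mu\) queries later. The description of $I$ is 0 followed by $i$ written in $\mu$ bits.

The decoder parses the descriptions and recovers $x$ from left to right. Suppose it knows \(x [a]\) and comes to such an interval $I$. It simulates the server from the beginning, answering queries according to $P_{A_I'}$ and supplying the recorded replies, until it sees a query beginning with \(x [a]\). It then continues for $i$ more queries. This reproduces the $I$-run: the answers are correct by (ii), the replies before $a$ is reached are correct by (i), and no further reply is needed before $b$ is reached. Thus, the last query reveals \(x [b]\).

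Since replies are self-delimiting, the decoder never reads past the end of the encoding and, once it has $x$, it can compute where that end is. Hence, for each $A$ and $\omega$ the code is prefix-free. As $x$ is uniform and independent of $A$ and $\omega$, the expected length of the encoding is at least $n$.

By induction, an interval's description takes at most $\nu$ bits, plus \(\ell + 1 - \nu\) for each hard interval in its subtree; for a hard internal node, this uses \(\nu + 1 \leq \ell + 1 - \nu\). It remains to bound the probability that some tree is not open. In that case the total length $X$ of the marked intervals exceeds \(h - L\). Given $x$, the variable $X$ is a sum of independent terms between 0 and $L$, with mean \(p J n = (1 - \epsilon) h\). By the Chernoff bound, with \(\tau = \epsilon h / 2\),
\[\Pr [X > h - L] \leq \Pr [X \geq \mathrm{E} [X] + \tau] \leq \exp \left( \frac{- \tau^2}{L (2 \mathrm{E} [X] + \tau)} \right) \leq e^{- \epsilon^2 h / (8 L)}\ .\]
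Together with~(\ref{hard_bound}), this shows the expected length of the encoding exceeds that of the client's replies by at most the quantity in the statement.
\qed
\end{pf}

Choosing the number of levels gives the tradeoff.

\begin{thm}
\label{main_theorem}
Suppose \(h \leq n / 2\), \(r \geq 4\) and \(q \geq n^3\), and let $S$ be the supremum of the number of bits saved by \((h, r, q)\)-protocols.
\begin{enumerate}
\item[(a)] If \(\theta \leq 1\), then \(S = \Theta (n \theta \log (2 / \theta))\), with absolute constants.
\end{enumerate}
Suppose also that \(n, r \rightarrow \infty\) and \(\log n = o (\log q)\).
\begin{enumerate}
\item[(b)] If \(h = o (n)\) and \(\theta \rightarrow 0\), then \(S = (1 + o (1))\, n \theta \log (1 / \theta)\).
\item[(c)] If $\theta$ is a constant less than 1, then \(n - S \geq ((1 - \sqrt{\theta})^2 - o (1))\, n\). If $\theta$ is a constant greater than 1, then \(n - S \leq (1 + o (1))\, h\).
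\end{enumerate}
The upper bound on $S$ in (a) holds for all \(h \leq n\), \(r \geq 1\) and \(q \geq 2\) with \(\theta \leq 1\). Allowing error probability $\delta$ increases each upper bound on $S$ by at most \(\delta n\).
\end{thm}

\begin{pf}
We begin with the upper bounds on $S$. Fix \(\epsilon \in (0, 1)\) and suppose $\theta$ is small enough in terms of $\epsilon$. We apply Theorem~\ref{burst_theorem} with \(\ell = 2 \nu\) and the largest $J$ such that
\[L = 2^J \nu \leq \min \left\{ \frac{\nu}{\theta},\ \frac{\epsilon^2 h}{8 \ln (1 / \theta)} \right\}\ .\]
Since \(\nu \leq 3 \log q\), we have \(\nu / h \leq 3 \theta / r\), so \(J \geq 1\). Also, \(J \leq \log (1 / \theta)\), \(e^{- \epsilon^2 h / (8 L)} \leq \theta\), \(1 \leq n \theta\) and
\[\nu \left\lceil \frac{n}{L} \right\rceil \leq \frac{2 \nu n}{L} \leq 4 n \theta + \frac{96\, n \theta \ln (1 / \theta)}{\epsilon^2 r}\ .\]
Therefore, $S$ is at most
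\[\delta n + 6 n \theta + \left[ \left( 1 + \frac{3}{\log q} \right) \left( 1 + \frac{2}{r} \right) \left( \frac{1}{1 - \epsilon} + \frac{h}{n} \right) + \frac{96}{\epsilon^2 r} \right] n \theta \log \frac{1}{\theta}\ .\]
Taking \(\epsilon = 1 / 2\) gives the upper bound in (a), which is trivial when $\theta$ is bounded away from 0. Taking $\epsilon$ arbitrarily small gives the one in (b).

For (c) with \(\theta < 1\), we take \(J = 1\) and \(\ell = \lceil \nu / \sqrt{\theta} \rceil\). Since \(r \rightarrow \infty\), we have \(L = o (h)\), and Theorem~\ref{burst_theorem} gives
\[\frac{S}{n} \leq \delta + \sqrt{\theta} + \frac{\sqrt{\theta} - \theta}{1 - \epsilon} + o (1)\]
for every fixed $\epsilon$. The claim follows because \(1 - 2 \sqrt{\theta} + \theta = (1 - \sqrt{\theta})^2\).

For the lower bounds on $S$, let \(\lambda = \lfloor \log (q / n^2) \rfloor\). The assumptions in (a) force \(n > 128\), so \(\lambda \geq 7\) and \(\lambda \geq (\log q) / 4\). Theorem~\ref{hash_theorem} with \(\kappa = 11\) and \(\alpha = 1 / 2\) has \(\rho h / n \leq 9 / 10\), so it proves (a) when $\theta$ is below some absolute constant. For larger $\theta$, the server uses Theorem~\ref{tree_theorem} with probability \(\min \{1, (r - 1) \lambda / h\} = \Omega (1)\), and otherwise asks for $x$. We expect at most $r$ rounds and, since Theorem~\ref{tree_theorem} saves at least \(n / 4\) bits, we save \(\Omega (n)\).

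In (b) and (c) we have \(\lambda = (1 - o (1)) \log q\). For (b), we apply Theorem~\ref{hash_theorem} with \(\alpha = \kappa\) an arbitrarily large constant, so that \(\alpha / \rho\) is arbitrarily close to 1. For (c) with \(\theta > 1\), Theorem~\ref{tree_theorem} uses at most \((1 + o (1)) r / \theta \leq r\) rounds and \((1 + o (1)) h\) of the client's bits, in expectation.
\qed
\end{pf}

Theorem~\ref{main_theorem} concerns servers that see $P$ only through the probabilities of prefixes; it does not rule out better protocols for particular models. We do not know whether Theorem~\ref{tree_theorem}'s performance can be matched while the server sends only \(O (n)\) bits.

\section{A Lower Bound for Known Probability Distributions}
\label{known_section}

Even a server that knows all of $P$ sometimes needs many rounds, if it cannot send all of $P$. In this section there are \(k \geq 1\) clients, each holding an $n$-bit message, and $P$ is the joint distribution of the messages. In each round the server sends a message to each client and each client replies; the clients do not hear each other. There are protocols with which the clients are expected to send \(O (H (P) + k)\) bits and the server polynomially many, taking \(O (\log n)\) rounds in the worst case when \(k = 1\) and \(O (\log k)\) expected rounds when \(k > 1\) (see~\cite{AM01,Adl05,ADHP06}). Adler et al.~\cite{ADHP06} showed that one client can be forced to use $t$ rounds with probability \(2^{- O (t \log t)}\). We improve this to \(2^{- O (t)}\).

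Like them, we use a distribution with many scales. Gagie~\cite{Gag05} proved a lower bound for one round by treating the server's message as part of an encoding of a random list of strings. We do the same with the server's responses to all short sequences of replies at once.

\begin{thm}
\label{round_theorem}
Let \(c, s \geq 1\), \(B = \lceil 100 c \rceil\) and \(\sigma = \lceil \log (100 s n) \rceil\), and let $t$ be a positive integer with \(3 \sigma B^{2 t} \leq n\). Suppose a protocol for $k$ clients is always correct and, for every $P$, the server is expected to send at most $s$ bits and the clients at most \(c (H (P) + k)\) in total. Then, for some $P$, it takes more than $t$ rounds with probability at least \(\frac{1}{4} \min \{1, k / B^{2 t}\}\).
\end{thm}

\begin{pf}
Let \(m = 2 t\) and \(b_j = \sigma B^j\). For each client independently, choose lists \(Y_1, \ldots, Y_m\), where $Y_j$ consists of \(2^{3 b_j}\) independent, uniformly random $n$-bit strings. Under $P$, the clients are independent. For \(1 \leq j \leq m\), a client has \emph{level} $j$ with probability \(B^{- j}\), in which case its message is a uniformly random entry of its list $Y_j$; with the remaining probability, its message is $0^n$. Thus,
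\[H (P) + k \leq k (3 \sigma m + \log (m + 1) + 1) \leq 7 \sigma t k\ .\]
Probabilities below include the choice of the lists.

Fix a client, with message $x$, and call a message from the server \emph{long} if it has more than $2^\sigma$ bits. Given $P$, the other clients' messages and the random bits $\omega$, the server's behaviour is determined by this client's replies. For each sequence of at most $t$ replies with at most $b_j$ bits in total, let the table $T_j$ record the server's next message to this client or, if it stops, its output for $x$. Entries that are long or undefined are left blank. There are fewer than \(3^{b_j + t + 1}\) entries, and each can be stored in \(2^{\sigma + 1}\) bits. Since \(t \leq \sigma \leq b_j / 100\), we can store $T_j$ in \(2^{2 b_j}\) bits.

Notice \((T_j, \omega)\) is independent of the client's level and of which index in its list is chosen. Let \(i \geq j\). The entries $y$ of $Y_i$ are independent of each other and of $\omega$, so their mutual informations with \((T_j, \omega)\) satisfy
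\[\sum_{y} I (y ; T_j, \omega) \leq H (T_j \mid \omega) \leq 2^{2 b_j}\ .\]
Let $U$ be an independent, uniformly random $n$-bit string. By convexity, conditioned on level $i$, the relative entropy of \((x, T_j, \omega)\) with respect to \((U, T_j, \omega)\) is at most \(2^{2 b_j - 3 b_i} \leq 2^{- 100}\). By Pinsker's Inequality~\cite{CT91}, replacing $x$ by $U$ changes the probability of any event determined by this triple by at most \(0.01\).

For \(1 \leq j < m\), let $E_j$ be the event that, in one of the first $t$ rounds and before it receives any long message, the client's total number of bits sent jumps from at most $b_j$ to more than $b_{j + 1}$. This event is determined by \((x, T_j, \omega)\), so
\[\Pr [E_j \mid \mbox{level $j$}] \geq \Pr [E_j \mid \mbox{level $m$}] - 0.02\ .\]

Let $\gamma$ be the probability, given level $m$, that the protocol ends within $t$ rounds and without a long message. If this happens and the client sends at most $b_m$ bits, then $x$ is an entry of $T_m$; given level $m$, that has probability at most \(2^{2 b_m - n} + 0.01 \leq 0.02\). If it happens and the client sends more, then its total passes all of \(b_1, \ldots, b_m\) in at most $t$ replies, so at least \(m - t = t\) of the events $E_j$ occur. Therefore,
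\[\sum_{j < m} \Pr [E_j \mid \mbox{level $j$}] \geq t (\gamma - 0.02) - 0.02\, m = t (\gamma - 0.06)\ ,\]
and the expected number of bits this client sends is at least
\[\sum_{j < m} B^{- j} b_{j + 1} \Pr [E_j \mid \mbox{level $j$}] \geq \sigma B t (\gamma - 0.06)\ .\]
The clients are expected to send at most \(7 c \sigma t k\) bits in total, so the average of $\gamma$ over the clients is at most \(0.13\). By Markov's Inequality, given that a particular client has level $m$, a long message has probability at most \(s B^m / 2^\sigma \leq 0.01\).

Let $M$ be the number of clients with level $m$ and let $G$ indicate that there are more than $t$ rounds. We have shown \(\mathrm{E} [M G] \geq \frac{3}{4} \mathrm{E} [M]\). Since $M$ is binomial with mean \(k / B^m\), the Cauchy--Schwarz Inequality gives
\[\Pr [G = 1] \geq \frac{\mathrm{E} [M G]^2}{\mathrm{E} [M^2]} \geq \frac{9}{16} \cdot \frac{\mathrm{E} [M]}{1 + \mathrm{E} [M]} \geq \frac{1}{4} \min \left\{ 1, \frac{k}{B^{2 t}} \right\}\ .\]
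Some choice of the lists attains this bound.
\qed
\end{pf}

If $c$ and \(\epsilon > 0\) are constants and \(s \leq 2^{n^{1 - \epsilon}}\), then Theorem~\ref{round_theorem} applies to every $t$ up to a constant multiple of \(\log n\). Hence, one client needs \(\Omega (\log n)\) rounds in the worst case, and $k$ clients need \(\Omega (\log \min \{k, n\})\) rounds with probability at least \(1 / 4\). These bounds match the protocols cited above, the second whenever \(k \leq n^{O (1)}\).

\end{document}
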